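# Experience and the Chance of Pulling the Wrong Arm in a Multi-Armed Bandit

Claude

*Autonomous unpublished manuscript*

## Abstract

I study how often an optimizing agent pulls the wrong arm when each pull both informs her about the arm and makes her better at it. There are finitely many independent arms. Their types have densities bounded above and below on a common interval of positive numbers, and evidence comes from an exponential family. Experience multiplies the payoff, has the same ex ante value at all arms, and never loses value. Otherwise, the accumulation of experience and the timing of evidence are arbitrary random processes, independent of the type and of the signal values. I determine the discounted share of time spent at inferior arms, the probability of never settling on the best arm, and the payoff lost. The formulas hold up to constant factors that depend neither on these processes nor on the discount rate $r$. The first two quantities always have the same order.

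With one noisy signal per pull, experience can raise this order from $r^{1/2}$ to $r^{1/3}$, and no further. If experience is a single event of fixed ex ante value that arrives at rate $\mu$, as in Safronov (2014), the order is $\sqrt r+\min\{\sqrt\mu,\,r/\mu\}$. The hump at $\mu\approx r^{2/3}$ disappears when the random event is replaced by its average learning curve.

## 1 Introduction

The multi-armed bandit is the standard model of a person who finds out what suits her by trying things. Its best known lesson is that she may stop trying too early and keep an inferior option forever. In most applications she also improves at whatever she tries. This paper asks how much more likely a wrong choice then becomes.

Consider a young doctor choosing a specialty. A few months may show that she is a poor surgeon, but it may take years to see that she is slightly better at cardiology than at neurology. By then her skill in neurology may be worth more than the difference. If she anticipates this, she may also leave a promising specialty early, on thin evidence, before skill ties her to it. Experience can make her keep bad arms, and the prospect of experience can make her drop good ones.

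Safronov (2014) showed that this prospect reduces experimentation, and that the effect is largest when experience arrives at an intermediate rate. In his main model experience is a single event, and the first prize reveals the type. His results give the direction of the effect. They leave open how much misallocation it causes, whether the misallocation lasts, and which features of a learning curve are responsible.

I answer these questions, up to constant factors, for every experience process that satisfies the assumptions of Section 2. The answer takes the form of a race. Detecting a difference $\Delta$ between two types takes about $1/\Delta^2$ signals. The agent loses the race at $\Delta$ if her experience becomes worth more than $\Delta$, or her horizon runs out, before she has detected the difference. Theorem 1 says that the share of time spent at wrong arms has the order of the probability of losing this race, integrated over $\Delta$. So does the probability of never settling on the best arm. Theorem 2 gives a similar formula for the lost payoff. Neither formula contains beliefs, indices, or any interaction between arms.

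Section 4 evaluates the formulas. If one prize reveals the type, experience changes mismatch by at most a constant factor. If signals are noisy, it can change the order of magnitude, and even a logarithmic learning curve does so. I also locate the most harmful arrival rate of experience, and treat experience that speeds up learning.

The proof does not compute the Gittins index. It studies the lowest index that an arm shows during a random lifetime. Optimality bounds how far this number can overshoot the true type. It has the same mean as the type, so the expected undershoot equals the expected overshoot. Finally, a fixed fraction of the undershoot must turn into wrong choices, and into permanent ones.

**Literature Review.** The closest work is Safronov (2014). Its later version, Safronov (n.d.), extends the non-monotonicity result to two agents. Rothschild (1974) and Brezzi and Lai (2000) show that a discounting agent may settle on an inferior arm. Jovanovic (1979) and Miller (1984) apply bandits to job choice. Jovanovic and Nyarko (1996) show how expertise can lock an agent into a technology, and Nagypál (2007) separates the two kinds of learning empirically.

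Without experience, Lai (1987) and Chang and Lai (1987) find the squared-logarithmic order of the Bayes loss, which reappears below as a benchmark. Fudenberg and He (2026) show that the loss of a patient optimizing agent vanishes uniformly in the true parameter. Sellke and Valiant (2026) bound the number of wrong pulls under Thompson sampling.

Heidari, Kearns and Roth (2016), Metelli et al. (2022) and Amichay and Mansour (2025) bound the regret of algorithms when arms improve along unknown curves. The last paper stresses that a pull of an abandoned arm is costly even if that arm is nearly the best. The same force gives the loss $r^{2/3}$ below, an exponent familiar from sequential testing with a sampling cost (Chernoff, 1972). I know of no earlier characterization of the mistakes of an optimizing agent who gains experience.

I borrow two tools. The running minimum of the index and the identity in Lemma 1 go back to Whittle (1980) and Weber (1992). The change of measure in Lemma 3 follows the method of Lai and Robbins (1985).

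Section 2 sets up the model. Section 3 proves the two formulas, Section 4 applies them, and Section 5 concludes. The statistical lemmas are proved in the appendix.

## 2 Model

### 2.1 Model for a single arm

An agent faces $I\ge2$ independent arms and pulls one in each period $s=0,1,\dots$. Her discount factor is $\beta=1/(1+r)$, with $r>0$, and total payoffs are multiplied by $1-\beta$. I describe one arm and omit its label. The letter $t$ counts past pulls of that arm.

**Type.** The unknown type $\theta$ lies in $[a,b]$, where $0<a<b$ are common to all arms. Its density $f$ satisfies $0<f_{\min}\le f\le f_{\max}$ on $[a,b]$.

**Experience.** The history of experience is a filtration $(\mathcal E_t)$, with $\mathcal E_0$ trivial. Productivity is an adapted process $M_t\ge0$, and a pull made after $t$ earlier pulls has expected payoff $\theta M_t$. The value of experience is
$$Z_t=(1-\beta)\,E\Big[\sum_{u\ge t}\beta^{u-t}M_u\,\Big|\,\mathcal E_t\Big].$$

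**Assumption 1.** At every arm $Z_0=1$, and $Z_t$ is nondecreasing in $t$.

Thus an untried arm of type $\theta$, pulled forever, is worth $\theta$. I call $K_t=Z_t-1$ the *experience premium*. After normalization, the assumption covers every nondecreasing deterministic learning curve, as well as the process of Safronov (2014). It excludes forgetting and bad news about one's own talent.

**Evidence.** Given $\theta$, let $(Y_n)$ be a random walk or a Lévy process with $Y_0=0$ and mean $\theta n$. The likelihood of its path up to $n$ is proportional to $\exp\{\eta Y_n-n\psi(\eta)\}$, where $\eta=\eta(\theta)$ solves $\psi'(\eta)=\theta$. The set $\eta([a,b])$ lies in the interior of the natural parameter space. Examples are Gaussian signals, successes and failures, and Poisson prizes of unknown intensity. The pair $(\theta,Y)$ is independent of $\mathcal E_\infty$.

The amount of evidence after $t$ pulls is a nondecreasing $(\mathcal E_t)$-adapted process $N_t$, with $N_0=0$. The agent's information $\mathcal F_t$ consists of $\mathcal E_t$ and the path of $Y$ up to $N_t$. The value $N_t=\infty$ is allowed and reveals $\theta$. The processes $M$ and $N$ may depend on each other in any way. Put $X_t=E[\theta\mid\mathcal F_t]$, and write $P_\theta,E_\theta$ when the type is given.

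### 2.2 Measures of mismatch

Stopping times may be infinite, and a term multiplied by $\beta^\tau$ is zero when $\tau=\infty$. The Gittins index is
$$G_t=\operatorname*{ess\,sup}_{\tau>t}\frac{E[\sum_{u=t}^{\tau-1}\beta^u\theta M_u\mid\mathcal F_t]}{E[\sum_{u=t}^{\tau-1}\beta^u\mid\mathcal F_t]}.$$
Taking $\tau=\infty$ gives
$$G_t\ge X_tZ_t\ge X_t\ge a.\tag{1}$$

I use two standard facts (Gittins and Jones, 1974; Whittle, 1980; Weber, 1992; for general filtrations, Varaiya, Walrand and Buyukkoc, 1985, and El Karoui and Karatzas, 1993).

- **(G1)** Any strategy that always pulls an arm with the highest index is optimal. Its payoff $V$ is unchanged if each pull is paid the lowest index that the pulled arm has shown so far, the current index included.
- **(G2)** If the only alternative to an arm is a safe arm paying $g$, an optimal time to switch is $\tau_g=\min\{t:G_t\le g\}$.

The agent follows an index strategy and breaks ties in any way. The *best* arm is the one with the highest type. By Assumption 1, an agent who knew the types would pull it forever. I measure departures from this in three ways:

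- The *mismatch rate* is $\pi=(1-\beta)\sum_s\beta^sP(\text{an inferior arm is pulled in period }s)$.
- *Permanent mismatch* is $\pi_\infty=P(\text{some inferior arm is pulled infinitely often})$.
- The *loss* is $R=E\max_i\theta_i-V$.

If discounting reflects retirement, $\pi$ is the share of mismatched workers in a stationary population.

Positive constants $c,C$ may change from line to line. Unless stated otherwise, they depend only on $I,a,b,f_{\min},f_{\max}$ and the exponential families. In particular they do not depend on $r$, $\mathcal E$, $M$, $N$ or the tie-breaking rule. I write $x\asymp y$ for $cy\le x\le Cy$.

## 3 The general case

### 3.1 The race between evidence and experience

An *experience time* is a stopping time $\rho$ of $(\mathcal E_t)$. It does not use the values of the signals. For $\Delta>0$ define
$$Q_\rho(\Delta)=1-\beta^\rho+e^{-\Delta^2N_\rho}+\mathbf 1\{K_\rho>\Delta\},$$
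$$W_\rho(\Delta)=1-\beta^\rho+e^{-\Delta^2N_\rho}+\min\{1,K_\rho/\Delta\},$$
where $N_\infty$ and $K_\infty$ are limits. The three terms of $Q$ are the three ways in which a test held at time $\rho$ can fail. It may come after the agent's horizon, it may miss a difference $\Delta$, or experience may already outweigh that difference. The quantity $W$ also charges for giving up a smaller premium. Put
$$q(\Delta)=\inf_\rho EQ_\rho(\Delta),\qquad w(\Delta)=\inf_\rho EW_\rho(\Delta),$$
$$D=\int_0^1q(\Delta)\,d\Delta,\qquad L=\int_0^1\Delta\,w(\Delta)\,d\Delta.$$

**Theorem 1.** *In the model of Section 2,*
$$\pi\ \asymp\ \pi_\infty\ \asymp\ \sum_{i=1}^ID_i.$$

**Theorem 2.** *In the same model,* $R\asymp\sum_{i=1}^IL_i$.

The formula for $D$ appears to count only the cases in which the agent is stuck at a bad arm. Theorem 1 says that it also accounts for all the good arms she drops in anticipation. It says as well that mismatch is never mainly a transitory cost of search. The probability of a lasting mistake is always comparable to the whole discounted share of time spent at wrong arms.

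The functions $q$ and $w$ are nonincreasing, and $q\le w\le1$ (take $\rho=0$). Hence for any fixed $c',C'>0$,
$$\int_0^{c'}q(C'\Delta)\,d\Delta\asymp D,\qquad\int_0^{c'}\Delta\,w(C'\Delta)\,d\Delta\asymp L,\tag{2}$$
with constants depending on $c'$ and $C'$.

### 3.2 One risky arm and a safe arm

Let $T$ be independent of everything else, with $P(T\ge t)=\beta^t$ for $t=0,1,\dots$. Define
$$\kappa=\min_{t\le T}G_t,\qquad\Gamma=\inf_{t\ge0}G_t.$$
Given the type and the history of the arm, the event $\{\kappa\le g\}$ has probability $\beta^{\tau_g}$.

**Lemma 1.** *One has $a\le\kappa\le b$ and $E\kappa=E\theta$. For all $g\ge0$,*
$$E\max\{\kappa,g\}=E\theta+\max_\tau E\big[\beta^\tau(g-\theta Z_\tau)\big]\le E\max\{\theta,g\}.\tag{3}$$

**Proof.** Switching to a safe arm $g$ at time $\tau$ pays $E\theta+E[\beta^\tau(g-\theta Z_\tau)]$. Let $\varphi(g)$ be the maximum over $\tau$. Since $Z\ge1$,
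$$\max\{g,E\theta\}\le\varphi(g)\le E\max\{\theta,g\}.$$
So $\varphi(a)=E\theta$ and $\varphi(b)=b$. The latter gives $G_0\le b$, and with (1), $\kappa\in[a,b]$.

The function $\varphi$ is convex. By (G2), $E\beta^{\tau_g}=P(\kappa\le g)$ is a subgradient at $g$. Thus $\varphi(g)-E\max\{\kappa,g\}$ is constant, and it vanishes at $b$. Setting $g=a$ gives $E\kappa=E\theta$. ∎

The next lemma collects the statistical facts. Let $x_n$ be the posterior mean of the type given the path of $Y$ up to $n$, so that $X_t=x_{N_t}$.

**Lemma 2.**

1. *For $0<y\le b-a$, $n>0$ and either sign, $P_\theta(\pm(Y_n/n-\theta)\ge y)\le e^{-cny^2}$.*
2. *Let $a\le\theta<\theta+2\Delta\le b$. There is an event $B$, determined by $Y$, with $P_\theta(B)\ge1/2$ and the following properties. On $B$, the likelihood ratio of $\theta+2\Delta$ to $\theta$ is at least $ce^{-C\Delta^2n}$ for every finite $n$. On $B$, also $x_n>\theta-\Delta$ whenever $C/\Delta^2\le n\le\infty$.*
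3. *If $y\in(a,b)$ and $x_n\le y$, the posterior probability of $(\frac{y+b}2,b]$ is at most $C$ times that of $(y,\frac{y+b}2]$.*

The proof is in the appendix. The following lemma limits how well a switching rule can separate two nearby types. For $\gamma=1$, read $\gamma^\tau$ as $\mathbf 1\{\tau<\infty\}$.

**Lemma 3.** *Let $a\le\theta<\theta+2\Delta\le b$, and let $\tau$ be a stopping time with $G_\tau\le g$ on $\{\tau<\infty\}$.*

1. *If $g\le\theta-\Delta$ and $\gamma\in\{\beta,1\}$, then $E_\theta[1-\gamma^\tau]+E_{\theta+2\Delta}[\gamma^\tau]\ge c$.*
2. *If $g=\theta+\Delta$, then $E_\theta[1-\beta^\tau]+E_{\theta+2\Delta}[\beta^\tau]\ge c\,q(C\Delta)$.*
3. *For any $g$, $E_\theta[1-\beta^\tau+\beta^\tau K_\tau/\Delta]+E_{\theta+2\Delta}[\beta^\tau]\ge c\,w(C\Delta)$.*

**Proof.** Change measure on $\{\tau<\infty,N_\tau<\infty\}$ and use Lemma 2.2, whose large constant I call $C_1$. Since $1-p+pu\ge(1-p+u)/2$ for $p,u\in[0,1]$,
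$$E_\theta[1-\gamma^\tau]+E_{\theta+2\Delta}[\gamma^\tau]\ \ge\ c\,E_\theta\big[1-\gamma^\tau+e^{-C_1\Delta^2N_\tau};\,B\big].\tag{4}$$
The integrand on the right is bounded below by a constant unless $\tau<\infty$ and $N_\tau\ge C_1/\Delta^2$. In that remaining case $X_\tau>\theta-\Delta$ on $B$.

In part 1 the remaining case contradicts (1), so the claim follows.

In part 2, inequality (1) gives $X_\tau K_\tau\le g-X_\tau<2\Delta$ in the remaining case, so $K_\tau<2\Delta/a$. Hence on all of $B$ the integrand is at least $cQ_\tau(C\Delta)$, for $C=\max\{\sqrt{C_1},2/a,1\}$. For a fixed path of $Y$, the time $\tau$ is an experience time. Since $Y$ is independent of $\mathcal E_\infty$ and determines $B$, we get $E_\theta[Q_\tau(C\Delta);B]\ge q(C\Delta)/2$.

For part 3, combine (4) with $1-\beta^\tau+\beta^\tau K_\tau/\Delta\ge\min\{1,K_\tau/\Delta\}$, and condition on $Y$ in the same way. ∎

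The upper bounds use a simple test. At an experience time, the agent leaves if the premium is still small and the sample mean is clearly below $g$.

**Lemma 4.** *There is a constant $\varepsilon\in(0,\frac1{4b}]$ with the following property. Let $g\in(a,b]$, $0<y\le g-a$ and $\Delta=\varepsilon y$, and let $\rho$ be an experience time. Put*
$$A=\{g-2y<\theta\le g-y\},$$
$$H=\{\rho<\infty,\ K_\rho\le\Delta,\ \Delta^2N_\rho\ge1,\ Y_{N_\rho}/N_\rho\le g-y/2\},$$
*where the ratio is read as $\theta$ if $N_\rho=\infty$. Then*
$$P(A\setminus H)\le Cy\,EQ_\rho(\Delta),\tag{5}$$
$$E\big[\theta-g+y/2;\ H,\ \theta>g-y/4\big]\le Cy^2\,EQ_\rho(\Delta).\tag{6}$$

The proof is in the appendix. Note that $\theta K_\rho\le y/4$ on $H$. I can now show that $D$ is the size of the error in the lowest index.

**Proposition 1.**

1. *$E|\kappa-\theta|\le CD$ and $E|\Gamma-\theta|\le CD$.*
2. *For $g$ in a closed subinterval of $(a,b)$, $P(\theta\le g<\kappa)+P(\kappa\le g<\theta)\ge cD$, where $c$ also depends on the subinterval.*

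**Proof.** For part 2, pair the types $g-\Delta$ and $g+\Delta$ for $0<\Delta<\min\{g-a,b-g\}$. Apply Lemma 3.2 to $\tau_g$, integrate over $\Delta$, and use $f\ge f_{\min}$ and (2).

For part 1, take the objects of Lemma 4. Write $\tau=\tau_g$ and $H'=H\cap\{\tau>\rho\}$. Then
$$P(A,\kappa>g)=E[1-\beta^\tau;A]\le P(A\setminus H)+E[1-\beta^\rho;A]+E[\beta^\rho-\beta^\tau;A\cap H'].\tag{7}$$
The first two terms on the right are at most $Cy\,EQ_\rho(\Delta)$, by (5) and the independence of $\theta$ and $\rho$.

For the third term, consider the deviation that switches at $\rho$ on $H'$ and at $\tau$ elsewhere. It is not profitable, and $Z$ is nondecreasing, so
$$E[\beta^\rho(g-\theta Z_\rho);H']\le E[\beta^\tau(g-\theta Z_\tau);H']\le E[\beta^\tau(g-\theta Z_\rho);H'].$$
That is, $E[(\beta^\rho-\beta^\tau)(g-\theta Z_\rho);H']\le0$. On $H$ we have $g-\theta Z_\rho\ge g-\theta-y/4$, which is at least $3y/4$ on $A$. Therefore, by (6),
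$$\tfrac{3y}4\,E[\beta^\rho-\beta^\tau;A\cap H']\le E[(\theta-g+y/4)^+;H]\le Cy^2EQ_\rho(\Delta).$$

Taking the infimum over $\rho$ in (7) gives $P(A,\kappa>g)\le Cy\,q(\varepsilon y)$. The bands $A$ for $y_l=(g-a)2^{-l}$, $l\ge1$, cover $\{a<\theta<g\}$. Summing over $l$ and using the monotonicity of $q$ and (2), we get $P(\theta<g<\kappa)\le CD$. Integration over $g$ gives $E(\kappa-\theta)^+\le CD$. Since $E\kappa=E\theta$, this bounds $E|\kappa-\theta|$.

By (1), $\kappa\ge\Gamma\ge\min\{\kappa,\inf_{t\ge T}X_t\}$, so
$$|\Gamma-\theta|\le|\kappa-\theta|+\sup_{t\ge T}|X_t-\theta|.$$
Condition on $T$ and $\mathcal E_\infty$. The posterior mean has no larger mean square error than the sample mean, so the mean square of $X_T-\theta$ is at most $C\min\{1,1/N_T\}$. Doob's inequality then gives
$$E\sup_{t\ge T}|X_t-\theta|\le C\,E\min\{1,N_T^{-1/2}\}\le C\int_0^1Ee^{-\Delta^2N_T}\,d\Delta.$$
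For every $\rho$, $Ee^{-\Delta^2N_T}\le P(T<\rho)+Ee^{-\Delta^2N_\rho}\le EQ_\rho(\Delta)$. So the last integral is at most $D$. ∎

### 3.3 The decision with $I$ arms

I treat $\pi$ and $\pi_\infty$ together, using $\gamma\in\{\beta,1\}$.

For $\gamma=\beta$, give each arm an independent copy $T_i$ of $T$, unobserved by the agent. The first arm $i$ to receive pull number $T_i+1$ is said to *survive*. Put $\kappa_i^\gamma=\kappa_i$. Given the types and the whole play, this pull comes in period $s$ or later with probability $\prod_i\beta^{t_i(s)}=\beta^s$, where $t_i(s)$ counts the pulls of arm $i$ before period $s$. Thus its date is geometric and independent of the play. It follows that an inferior arm survives with probability $\pi$.

For $\gamma=1$, put $T_i=\infty$ and $\kappa_i^\gamma=\Gamma_i$. An arm *survives* if it is pulled infinitely often. An inferior arm survives with probability $\pi_\infty$.

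**Lemma 5.**

1. *A surviving arm has the highest $\kappa_i^\gamma$. Moreover, $V=E\max_i\kappa_i$.*
2. *Fix an arm $i$. Condition on the types, complete histories and times $T_j$ of the other arms, and on any randomization used to break ties. Let $g=\max_{j\ne i}\kappa_j^\gamma$. There is a stopping time $\tau$ of arm $i$, with $G^i_\tau\le g$ on $\{\tau<\infty\}$, such that arm $i$ fails to survive with probability $\gamma^\tau$ given its type and history.*

**Proof.** A surviving arm $j$ is pulled at every count $t\le T_j$, while each other arm $i$ stands at a count not above $T_i$. So $G_t^j\ge\kappa_i^\gamma$ for all these $t$. By (G1) and the geometric date found above, $V$ is the expected $\kappa$ of the arm that survives when $\gamma=\beta$. This proves part 1.

For part 2, let $\tau$ be the number of pulls of arm $i$ made before any other arm $j$ receives pull number $T_j+1$. Whether $\tau\le t$ depends on arm $i$ only through $\mathcal F_t^i$. Arm $i$ fails to survive exactly when $\tau$ is finite and $\tau\le T_i$.

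Suppose $\tau<\infty$. If $\gamma=\beta$, let $j$ be the first other arm to receive pull number $T_j+1$. If $\gamma=1$, let $j$ be any arm pulled infinitely often. Take $v>g$. At some count $t\le T_j$, arm $j$ is pulled with an index below $v$, so at that date no index exceeds $v$. From then on at most one index exceeds $v$, because only the pulled arm changes, and an arm that alone is above $v$ is the one pulled. At that date or later, arm $j$ is pulled while arm $i$ has index $G_\tau^i$. If $G_\tau^i>v$, two indices would exceed $v$. Hence $G^i_\tau\le v$ for all $v>g$. ∎

**Proof of Theorem 1**

Let $p$ be the probability that an inferior arm survives, so that $p$ is $\pi$ or $\pi_\infty$.

*Upper bound.* Put $e_i=|\kappa_i^\gamma-\theta_i|$. If an inferior arm survives, there are arms with $\theta_i>\theta_j$ and $\kappa_i^\gamma\le\kappa_j^\gamma$. Then $|\theta_i-\theta_j|\le2\max\{e_i,e_j\}$. Since $\theta_j$ is independent of $(\theta_i,e_i)$, Proposition 1 gives
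$$p\le\sum_{i\ne j}P(|\theta_i-\theta_j|\le2e_i)\le4f_{\max}(I-1)\sum_iEe_i\le C\sum_iD_i.$$

*Lower bound.* Fix $i$, and put $x=\max_{j\ne i}\theta_j$ and $g=\max_{j\ne i}\kappa_j^\gamma$. Arm $i$ ought to be compared with $x$, but the agent compares it with $g$.

*Step 1: undervaluing the other arms causes mistakes.* Condition as in Lemma 5.2. An inferior arm survives with probability at least
$$E[1-\gamma^\tau;\theta_i<x]+E[\gamma^\tau;\theta_i>x].$$
Suppose that $\Delta=\frac14\min\{x-g,b-x\}$ is positive. Every $\theta\in(x-2\Delta,x)$ satisfies $\theta-\Delta>g\ge a$ and $x<\theta+2\Delta<b$. Integrating Lemma 3.1 over these $\theta$ bounds the display below by $c\Delta$. Hence
$$p\ge c\,E\min\{(x-g)^+,\,b-x\}.\tag{8}$$

*Step 2: removing the term $b-x$.* Fix $y\in(a,b)$ and put $y'=(y+b)/2$. Stop each arm $j\ne i$ when its index first falls below $y$. Condition on the stopped histories and the times $T_j$. These determine the event $\{g<y\}$. On that event the types are conditionally independent, with posterior means below $y$ by (1).

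Let $p_j$ be the conditional probability that $y<\theta_j\le y'$. By Lemma 2.3, $\theta_j>y'$ has conditional probability at most $Cp_j$. So $\theta_j\le y'$ has conditional probability at least $1/(1+C)$. Conditionally, then,
$$P(x>y)\le(1+C)\sum_jp_j,\qquad P(y<x\le y')\ge(1+C)^{2-I}\max_jp_j.$$
Therefore $P(g<y<x)\le CP(g<y<x\le y')$. The condition $x\le y'$ means $y\ge x-(b-x)$. Integrating over $y$ and using (8),
$$E(x-g)^+\le C\,E\min\{(x-g)^+,\,b-x\}\le Cp.\tag{9}$$

*Step 3: at least half of the error is undervaluation.* Let $\hat g=\max_{j\ne i}\kappa_j$, which is at least $g$ for both values of $\gamma$. Applying (3) to one arm at a time gives $E\hat g\le Ex$. Hence
$$E(x-g)^+\ge E(x-\hat g)^+\ge\tfrac12E|x-\hat g|.\tag{10}$$

*Step 4: the error is large.* Let $u_0=1/(6f_{\max})$, which is at most $(b-a)/6$. Take $y=b-u$ with $u\in[u_0/2,u_0]$. For every arm $l$ we have $P(\theta_l>y)\le f_{\max}u$, and by (3),
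$$P(\kappa_l>y)\le\frac{E(\kappa_l-b+2u)^+}u\le\frac{E(\theta_l-b+2u)^+}u\le2f_{\max}u.$$
So both $\theta_l$ and $\kappa_l$ are at most $y$ with probability at least $1/2$.

Fix $j\ne i$. If this event holds for all $l\notin\{i,j\}$, and $y$ separates $\theta_j$ from $\kappa_j$, then $y$ separates $x$ from $\hat g$. By independence and Proposition 1.2, this has probability at least $cD_j$. Integrating over $y$ gives $E|x-\hat g|\ge cD_j$. With (9) and (10), $p\ge cD_j$. Since $i$ and $j\ne i$ were arbitrary, the theorem follows. ∎

**Proof of Theorem 2**

For one arm let $U(g)=E\max\{\theta,g\}-E\max\{\kappa,g\}$. By (3),
$$U(g)=\min_\tau E\big[(g-\theta)^+(1-\beta^\tau)+\beta^\tau(\theta-g)^++\beta^\tau\theta K_\tau\big].\tag{11}$$
The three terms are the costs of keeping a bad arm, dropping a good arm, and giving up experience.

For $g$ in the middle half of $[a,b]$, pair the types $g\pm\Delta$ and apply Lemma 3.3 to $\tau_g$. With (2), this gives $U(g)\ge cL$.

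Next I show that $U(g)\le CL$ for all $g\in[a,b]$. Since $U(a)=0$, let $g>a$. For $y_l=(g-a)2^{-l}$, $l\ge1$, put $\Delta_l=\varepsilon y_l$ and choose any experience times $\rho_l$. Let $A_l,H_l$ be the events of Lemma 4, and write $W_l=W_{\rho_l}(\Delta_l)$. Switch at
$$\tau=\min\{\rho_l:H_l\text{ occurs}\}.$$
When $\tau<\infty$, let $l^*$ be the smallest label attaining this minimum. Call the switch *false* if $\theta>g-y_{l^*}/4$.

At a false switch, the last two terms of (11) sum to at most $\theta-g+y_{l^*}/2$. By (6) and $Q\le W$, they contribute at most $C\sum_ly_l^2EW_l$.

All remaining cost arises when $\theta$ lies in some band $A_l$. There, a switch that is not false has $y_{l^*}<8y_l$, so $K_\tau\le8\Delta_l$. The remaining cost on $A_l$ is therefore at most $Cy_l$. By (5), the event $A_l\setminus H_l$ contributes at most $Cy_l^2EW_l$. On $A_l\cap H_l$ we have $\tau\le\rho_l$, so the cost is at most
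$$2y_l(1-\beta^{\rho_l})+bK_{\rho_l}\le2y_lW_l.$$
As $A_l$ is independent of $W_l$, this also contributes at most $Cy_l^2EW_l$. Optimizing each $\rho_l$ gives $U(g)\le C\sum_ly_l^2w(\varepsilon y_l)\le CL$.

Finally, $R=E\max_i\theta_i-E\max_i\kappa_i$ by Lemma 5. Replace $\theta_i$ by $\kappa_i$ one arm at a time. Each replacement lowers the expected maximum by an average of $U_i$, which lies in $[0,CL_i]$. This gives the upper bound. If arm $i$ is replaced first, the fall is $EU_i(\max_{j\ne i}\theta_j)$. This is at least $cL_i$, because $\max_{j\ne i}\theta_j$ lies in the middle half of $[a,b]$ with probability at least $c$. ∎

## 4 Particular experience processes

In this section all arms have the same law of experience and of $N$, and $r\le1/2$. By Theorem 1, every statement about the order of $\pi$ also holds for $\pi_\infty$.

Two bounds are used repeatedly. First, $M\ge0$ implies $E\beta^\rho Z_\rho\le1$, so $E\beta^\rho K_\rho\le E(1-\beta^\rho)$. Hence, for every experience time,
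$$E\min\{1,K_\rho/\Delta\}\le(1+1/\Delta)E(1-\beta^\rho),\qquad D\le E\big[3(1-\beta^\rho)+N_\rho^{-1/2}\big].\tag{12}$$
The second inequality follows by integrating $Q_\rho(\Delta)$ and using the first at $\Delta=1$.

Second, let $\Delta^*=\sup_t\min\{1,K_t,N_t^{-1/2}\}$. This is the level at which the rising premium meets the falling uncertainty. If $\Delta<\Delta^*$, then at every time either $K>\Delta$ or $\Delta^2N<1$, so $Q_\rho(\Delta)\ge1/e$. Thus
$$D\ge c\,E\Delta^*,\qquad L\ge c\,E(\Delta^*)^2.\tag{13}$$

### 4.1 Arbitrary experience

Let $\pi^0$ be the mismatch rate when $M\equiv1$ and the flow of evidence is unchanged. Define $q^0$ and $D^0$ in the same way.

**Corollary 1.** *One always has $c\,\pi^0\le\pi\le C\sqrt{\pi^0}$.*

**Proof.** By (12), $q^0\le q\le3q^0/\Delta$ for $\Delta\le1$. Since also $q\le1$, we get $D^0\le D\le d+3D^0/d$ for any $d\in(0,1]$. Take $d=\sqrt{D^0}$. ∎

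Part 4.4 shows that the exponent $1/2$ cannot be improved. Under the main information structure of Safronov (2014), however, the lower bound always gives the right order.

**Corollary 2.** *Suppose that each pull brings a prize with probability $\lambda$, that the first prize reveals the type, and that there is no earlier evidence. Then, whatever the experience process, $\pi\asymp R\asymp r/(r+\lambda)$.*

**Proof.** Let $\sigma$ be the number of pulls up to and including the first prize. Then $E(1-\beta^\sigma)=r/(r+\lambda)$. Every $\rho$ has $Q_\rho\ge1-\beta^\sigma$, because $N_\rho=0$ when $\rho<\sigma$. For the upper bounds, take $\rho=\sigma$ in (12). ∎

### 4.2 A steady flow of evidence

**Corollary 3.** *Let $N_t=t$.*

1. *Without experience, $\pi\asymp r^{1/2}$ and $R\asymp r\log^2(1/r)$.*
2. *With any experience process, $cr^{1/2}\le\pi\le Cr^{1/3}$ and $R\le Cr^{2/3}$.*
3. *Suppose $M$ is deterministic and $M_t\le1-c_0$ for $t\le r^{-2/3}$, where $c_0>0$. Then $\pi\asymp r^{1/3}$ and $R\asymp r^{2/3}$, with constants that also depend on $c_0$.*

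The condition in part 3 says that productivity after $r^{-2/3}$ pulls is still noticeably below its lifetime average. For small $r$ it holds for every power curve $M_t\propto(1+t)^\alpha$ with $\alpha>0$. It also holds for $M_t\propto\log(2+t)$, where $M_t\le2/3+o(1)$ in this range.

**Proof.** Let $h(u)=u\log(e/u)$ for $u\le1$, and $h(u)=1$ otherwise. For $v>0$ and $\Delta\le1$,
$$h(v/\Delta^2)\le\inf_t\big[\min\{1,vt\}+e^{-\Delta^2t}\big]\le2h(v/\Delta^2).\tag{14}$$
The lower bound comes from minimizing over real $t$, and the upper bound from rounding the minimizer up.

Since $1-\beta^t\asymp\min\{1,rt\}$, without experience $q=w\asymp h(r/\Delta^2)$. In general, (12) and (14) give $q\le w\le Ch(r/\Delta^3)$. Integration proves parts 1 and 2.

For deterministic $M$ one has
$$Z_{t+1}-Z_t=r(Z_t-M_t).\tag{15}$$
So in part 3, $K_t\ge c_0rt$ at $t=\lfloor r^{-2/3}\rfloor$. Then $\Delta^*\ge cr^{1/3}$, and (13) applies. ∎

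### 4.3 The arrival rate of experience

Now take the experience process of Safronov (2014). Each pull makes an inexperienced agent experienced with probability $\mu\in(0,1]$, and experience multiplies her productivity by $m>1$. The prospect of experience raises the value of an arm by the factor $z=(r+m\mu)/(r+\mu)$. When experience arrives, the premium jumps from zero to
$$k=\frac mz-1=\Big(1-\frac1z\Big)\frac r\mu.$$

**Theorem 3.** *Let $N_t=t$.*

1. *Uniformly in $r$, $\mu$ and $m$,*
$$\pi\asymp\pi_\infty\asymp\sqrt r+\min\{\sqrt\mu,\,k\}.$$
*The ratio of $R$ to $r+\min\{\mu,k\sqrt\mu\}$ lies between $c$ and $C\log^2(1/r)$.*
2. *Fix $z>1$, and replace $M_t$ by the deterministic curve $EM_t$. Then, with constants that also depend on $z$,*
$$\pi\asymp\pi_\infty\asymp\sqrt r+\min\{r^{1/3},\,r/\mu\}.$$

Holding $z$ fixed, as Safronov does, the orders of mismatch are:

| Arrival rate | Random experience | Its average curve |
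|---|---|---|
| $\mu\le r$ | $r^{1/2}$ | $r^{1/3}$ |
| $r\le\mu\le r^{2/3}$ | $\mu^{1/2}$ | $r^{1/3}$ |
| $r^{2/3}\le\mu\le r^{1/2}$ | $r/\mu$ | $r/\mu$ |
| $\mu\ge r^{1/2}$ | $r^{1/2}$ | $r^{1/2}$ |

When experience arrives, the agent typically knows the type to within $\sqrt\mu$, and her experience is worth about $r/\mu$. Mismatch is governed by the smaller of the two. They are equal at $\mu=r^{2/3}$. By Corollary 3, no experience process does more harm, in order of magnitude, than this one.

The middle column is unchanged if $m$ is fixed instead of $z$, because then $k$ has order $\min\{1,r/\mu\}$. If $\mu$ is read as talent, agents of middling talent are the most often mismatched.

The last column shows why slow experience is harmless in the middle column. Slow random experience is a lottery that the agent rarely wins while she is still experimenting. If the same expected gain comes steadily, slow learning is the worst case.

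**Proof of Theorem 3**

Let $\xi$ be the number of pulls needed to become experienced. Then $K_t=k\mathbf 1\{\xi\le t\}$, $P(\xi\le t)\le\mu t$, and $P(\xi\le2/\mu)\ge1/2$.

By (13), $D\ge c\min\{\sqrt\mu,k\}$, and also $D\ge D^0\ge c\sqrt r$. For $\Delta\ge k$ we have $q=q^0$, so $D\le C\sqrt r+k$. By (14), $q\le Ch((r+\mu)/\Delta^2)$, so $D\le C\sqrt{r+\mu}$. These bounds give the first formula.

For the loss, $L\ge cr$ by Corollary 3.1 and Theorem 2, since a premium can only raise $W$. If $\xi\le2/\mu$ and $\Delta<\sqrt\mu$, every $\rho$ has $W_\rho(\Delta)\ge e^{-2}\min\{1,k/\Delta\}$. Hence $L\ge c\min\{\mu,k\sqrt\mu\}$. In the other direction, put $\ell=\log(1/r)$ and $\rho=\lceil\ell/\Delta^2\rceil$. Then
$$w(\Delta)\le r+C\min\{1,r\ell/\Delta^2\}+C\min\{1,k/\Delta\}\min\{1,\mu\ell/\Delta^2\}.$$
The first two terms contribute at most $Cr\ell^2$ to $L$. The third contributes at most $C(r+\mu)\ell^2$, and also at most $Ck\sqrt{\mu\ell}$. This proves part 1.

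In part 2, $K_t=k(1-(1-\mu)^t)\asymp\min\{rt,r/\mu\}$. The lower bound follows from $D\ge D^0$ and (13), evaluated at $t=\lfloor r^{-2/3}\rfloor$. The upper bound follows from $D\le D^0+k$ and Corollary 3.2. ∎

### 4.4 Extension: experience that speeds up learning

Safronov observes that his comparison can be reversed if an experienced agent learns her type faster. Theorem 1 weighs this gain against the premium. Suppose that evidence accumulates in proportion to productivity, as it does when the only signals are Poisson prizes arriving at rate $\theta(1+t)^\alpha$.

**Corollary 4.** *Fix $\alpha>0$. Let $M_t\propto(1+t)^\alpha$ and $N_t=\sum_{u<t}(1+u)^\alpha$, rounded up if signals are discrete. Then, as $r\to0$,*
$$\pi\asymp r^{(1+\alpha)/(3+\alpha)},$$
*with constants that also depend on $\alpha$.*

An agent with no experience at all ($\alpha=0$) has $\pi\asymp r^{1/2}$. So concave power curves ($\alpha<1$) raise the order of mismatch even though they speed up learning. Convex ones ($\alpha>1$) lower it.

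**Proof.** Take $t=\lceil r^{-2/(3+\alpha)}\rceil$. Both $rt$ and $N_t^{-1/2}$ have the stated order, so (12) gives the upper bound. For small $r$ and all $u\le t$, we have $M_u\le C(r(1+u))^\alpha\le1/2$. Then (15) gives $K_t\ge rt/2$, and (13) gives the lower bound. ∎

At $\alpha=1$ we have $\pi\asymp r^{1/2}$. With the same flow of evidence and $M\equiv1$, the choice $\rho=\lceil\sqrt{2\log(1/r)}/\Delta\rceil$ and the bound $q^0\le1$ give $\pi^0\le Cr\log^{3/2}(1/r)$. So the exponent in Corollary 1 is the best possible.

## 5 Conclusion

Under the assumptions of Section 2, the mismatch of an optimizing agent is determined, up to constants, by a race between her evidence and her experience premium. The probability of permanent mismatch is always of the same order as the mismatch rate. The effect of experience is bounded when one observation reveals the type. With noisy evidence it can raise mismatch to nearly the square root of its benchmark level.

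For empirical work, this means that an average wage profile does not reveal how strongly experience locks workers in. Two occupations with the same average learning curve can have mismatch of different orders, depending on whether skill comes steadily or by chance. The results concern a single agent and a fixed number of arms. I have not determined the leading constants, and I do not treat congestion among many agents.

## 6 References

Amichay, O., and Y. Mansour (2025), "Rising Rested MAB with Linear Drift," arXiv:2501.04403.

Brezzi, M., and T. L. Lai (2000), "Incomplete Learning from Endogenous Data in Dynamic Allocation," *Econometrica* 68, 1511–1516.

Chang, F., and T. L. Lai (1987), "Optimal Stopping and Dynamic Allocation," *Advances in Applied Probability* 19, 829–853.

Chernoff, H. (1972), *Sequential Analysis and Optimal Design*, SIAM.

El Karoui, N., and I. Karatzas (1993), "General Gittins Index Processes in Discrete Time," *Proceedings of the National Academy of Sciences* 90, 1232–1236.

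Fudenberg, D., and K. He (2026), "Patient Learning in Endogenous Environments," arXiv:2611.37896.

Gittins, J. C., and D. M. Jones (1974), "A Dynamic Allocation Index for the Sequential Design of Experiments," in *Progress in Statistics*, North-Holland, 241–266.

Heidari, H., M. Kearns, and A. Roth (2016), "Tight Policy Regret Bounds for Improving and Decaying Bandits," *Proceedings of IJCAI*.

Jovanovic, B. (1979), "Job Matching and the Theory of Turnover," *Journal of Political Economy* 87, 972–990.

Jovanovic, B., and Y. Nyarko (1996), "Learning by Doing and the Choice of Technology," *Econometrica* 64, 1299–1310.

Lai, T. L. (1987), "Adaptive Treatment Allocation and the Multi-Armed Bandit Problem," *Annals of Statistics* 15, 1091–1114.

Lai, T. L., and H. Robbins (1985), "Asymptotically Efficient Adaptive Allocation Rules," *Advances in Applied Mathematics* 6, 4–22.

Metelli, A. M., F. Trovò, M. Pirola, and M. Restelli (2022), "Stochastic Rising Bandits," arXiv:2212.03798.

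Miller, R. A. (1984), "Job Matching and Occupational Choice," *Journal of Political Economy* 92, 1086–1120.

Nagypál, É. (2007), "Learning by Doing vs. Learning About Match Quality: Can We Tell Them Apart?" *Review of Economic Studies* 74, 537–566.

Rothschild, M. (1974), "A Two-Armed Bandit Theory of Market Pricing," *Journal of Economic Theory* 9, 185–202.

Safronov, M. (2014), "Obtaining Experience in a Multi-Armed Bandit," working paper, Northwestern University.

Safronov, M. (n.d.), "Experimentation and Learning-by-Doing," working paper, University of Cambridge repository.

Sellke, M., and G. Valiant (2026), "Thompson Sampling Is 2-Competitive for Mistakes," arXiv:2607.12389.

Varaiya, P., J. Walrand, and C. Buyukkoc (1985), "Extensions of the Multiarmed Bandit Problem: The Discounted Case," *IEEE Transactions on Automatic Control* 30, 426–439.

Weber, R. (1992), "On the Gittins Index for Multiarmed Bandits," *Annals of Applied Probability* 2, 1024–1033.

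Whittle, P. (1980), "Multi-Armed Bandits and the Gittins Index," *Journal of the Royal Statistical Society B* 42, 143–149.

## 7 Appendix

**Proof of Lemma 2**

On a neighbourhood of $\eta([a,b])$, the function $\psi''$ is bounded above and away from zero. So $\eta(\cdot)$ is increasing and Lipschitz, with a Lipschitz inverse. For a large enough constant $v$,
$$E_\theta e^{\zeta(Y_n-\theta n)}\le e^{vn\zeta^2}\quad\text{whenever }|\zeta|\le(b-a)/(2v).\tag{16}$$

*Part 1.* Apply Markov's inequality to (16) with $\zeta=\pm y/(2v)$.

*Part 2.* For $\zeta=\pm\Delta/(2v)$, the process $\exp\{\zeta(Y_n-\theta n)-vn\zeta^2\}$ is a nonnegative supermartingale starting at 1. For each sign, the probability that it ever exceeds 4 is at most $1/4$. So the event
$$B=\Big\{|Y_n-\theta n|\le\frac{2v\log4}\Delta+\frac{\Delta n}2\ \text{ for all }n\Big\}$$
has probability at least $1/2$.

Let $\eta=\eta(\theta)$ and $\eta'=\eta(\theta+2\Delta)$. The log-likelihood ratio is
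$$(\eta'-\eta)(Y_n-\theta n)-n\big[\psi(\eta')-\psi(\eta)-(\eta'-\eta)\theta\big].$$
Here $\eta'-\eta\le C\Delta$, and the square bracket is at most $C\Delta^2$. So on $B$ the expression is at least $-C-C\Delta^2n$.

Let $\hat\theta$ be the point of $[a,b]$ nearest to $Y_n/n$. As a function of the natural parameter, the log-likelihood is maximized over $\eta([a,b])$ at $\hat\eta=\eta(\hat\theta)$, and its second derivative is at most $-cn$. On each side of $\hat\eta$, the likelihood is therefore $e^{-cn(\eta-\hat\eta)^2/2}$ times a nonincreasing function of $|\eta-\hat\eta|$. Under the normalized likelihood, the mean of $|\eta-\hat\eta|$ is thus at most $C/\sqrt n$.

The prior density of the natural parameter is bounded above and below, so the same bound holds under the posterior, with a larger constant. Consequently, on $B$,
$$|x_n-\theta|\le\frac C{\sqrt n}+|\hat\theta-\theta|\le\frac C{\sqrt n}+\frac C{\Delta n}+\frac\Delta2.$$
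This is below $\Delta$ once $\Delta^2n$ exceeds a constant. For $n=\infty$, $x_n=\theta$ almost surely.

*Part 3.* If $n=\infty$, the type is known and is at most $y$, so both probabilities vanish. Otherwise let $\mathcal L(\theta)$ be the likelihood, whose logarithm is concave in $\eta(\theta)$. Put $d=b-y$, $y_1=y+d/4$, $y_2=y+d/2$, and $J=\mathcal L(y_2)/\mathcal L(y_1)$.

Suppose $J>1$. Concavity gives $\mathcal L\ge\mathcal L(y_1)$ on $[y_1,y_2]$, and $\mathcal L(\theta)\le\mathcal L(y_1)J^{-c(y_1-\theta)/d}$ for $\theta\le y_1$. The condition $x_n\le y$ says that $\int(\theta-y)^+\mathcal Lf\le\int(y-\theta)^+\mathcal Lf$. Hence
$$f_{\min}(d/4)^2\le f_{\max}\Big(\frac d{c\log J}\Big)^2.$$
So $J\le C$ in all cases. By concavity again, $\mathcal L\ge c\,\mathcal L(y_2)$ on $[y_1,y_2]$, and $\mathcal L\le C\mathcal L(y_2)$ on $[y_2,b]$. These intervals have lengths $d/4$ and $d/2$, and the claim follows. ∎

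**Proof of Lemma 4**

Let $c_1$ be the constant of Lemma 2.1, and take $\varepsilon=\min\{1/(4b),\sqrt{c_1}/4\}$. Condition on $\mathcal E_\infty$. This fixes $\rho$, $K_\rho$ and $n=N_\rho$, and leaves the law of $(\theta,Y)$ unchanged. Note that $P(A)\le f_{\max}y$.

If one of the first three conditions defining $H$ fails, then $H$ is empty and $Q_\rho(\Delta)\ge1/e$, so both bounds hold. If all three hold and $n=\infty$, both left sides vanish.

In the remaining case, the event $A\setminus H$ requires $Y_n/n-\theta\ge y/2$. Its probability is at most $f_{\max}y\,e^{-c_1ny^2/4}\le f_{\max}y\,e^{-\Delta^2n}$.

For (6), put $u=\theta-g+y/2$, which is at most $b-a$. The event $H$ requires $\theta-Y_n/n\ge u$. The left side of (6) is therefore at most
$$f_{\max}\int_{y/4}^\infty ue^{-c_1nu^2}\,du=\frac{f_{\max}}{2c_1n}e^{-c_1ny^2/16}\le C\Delta^2e^{-\Delta^2n},$$
where the last step uses $\Delta^2n\ge1$. Since $e^{-\Delta^2n}\le Q_\rho(\Delta)$, taking expectations proves (5) and (6). ∎
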